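# The Cost of Completeness in Closed-set-based Rule Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kryszkiewicz's test for the closed itemsets that give representative rules takes linear time, but misses some of them. The complete test of Balcázar, García-Saiz, Gómez-Pérez and Tîrnăucă takes quadratic time. We ask how much completeness has to cost. Up to factors polynomial in the number of items, we find all these itemsets deterministically in time $N^{3/2}$, where $N$ is the number of frequent closed sets. With randomization we need time $T^{5/4+\varepsilon}$, where $T$ is the number of itemsets visited by a standard depth-first miner. Both methods extend to listing the representative rules and the basis $\mathcal B^*$. The exponent $5/4$ is optimal: unconditionally for methods that group the closed sets as ours do, and for all combinatorial algorithms under the combinatorial clique hypothesis.

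## 1 Introduction

An association rule $X\to Y$ reports that a large fraction of the transactions containing $X$ also contain $Y$. Far too many rules usually pass the support and confidence thresholds, so one presents only a basis from which the others follow. Two such bases are the *representative rules* [Kryszkiewicz, 1998; Aggarwal and Yu, 2001] and their closure-aware variant $\mathcal B^*$ [Balcázar, 2010]. They are normally obtained by first mining the frequent closed sets and then extracting rules from them. This paper is about the second phase.

The algorithm of [Kryszkiewicz, 2001] decides whether a closed set gives a representative rule by looking at the supports of its immediate neighbours. In [Balcázar et al., 2010] this test is shown to be incomplete, and is replaced by one that inspects all minimal generators below the closed set (see also [Tîrnăucă et al., 2020]). The repair turns a linear computation into a quadratic one, and that paper ends by offering the user a choice between speed and completeness. We know of no complete algorithm with a subquadratic guarantee, and of no lower bound. *How much of this slowdown is forced?*

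We answer in terms of the number $T$ of itemsets that a depth-first miner visits. Ignoring factors polynomial in the number of items, the incomplete test costs at most $T$ and the known complete test can cost $T^2$. We achieve $T^{5/4+\varepsilon}$ and give matching lower bounds. Since $T$ can greatly exceed the number $N$ of closed sets, we also give a simpler, deterministic algorithm with cost $N^{3/2}$. Both algorithms arrange the closed sets into groups within which inclusion is automatic, so that only supports remain to be compared. The groups serve for all confidence thresholds.

Such groupings are known elsewhere as biclique covers or two-hop labelings [Cohen et al., 2003]. Our deterministic one adapts the block decomposition of lattices in [Talamo and Vocca, 1999; Munro et al., 2020], which was designed for testing order. For the lattice of *all* subsets of the items, very good groupings appear in [Chistikov et al., 2017; Nederlof and Węgrzycki, 2021; Alman and Li, 2025]. These rely on a product structure that closure spaces lack in general. Our main construction, Theorem 2, works for every closure space. It borrows random branching from set similarity search [Christiani and Pagh, 2017], and it balances two costs in the manner of [Blackwell, 1956] and of the rebalancing processes in [Alman and Li, 2025].

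Section 2 fixes notation and recalls the characterizations that we need. Section 3 develops the algorithms and Section 4 the lower bounds. Section 5 compares the resulting costs with earlier ones, and Section 6 lists what remains open.

## 2 Preliminaries

The set of items is $\mathcal U=\{1,\dots,n\}$, with $n\ge2$. Juxtaposition denotes union, $\subset$ is proper inclusion, and logarithms are binary. The *support* $\mathit{sup}(X)$ is the fraction of transactions containing $X$, and $X$ is *frequent* if $\mathit{sup}(X)\ge\tau$, for a threshold $\tau\in(0,1]$. The *closure* $\overline X$ is the intersection of the transactions containing $X$. A set is *closed* if it equals its closure, and it is a *minimal generator* if all its proper subsets have larger support. We write $F$, $FC$ and $FG$ for the frequent sets, frequent closed sets and frequent minimal generators, and put $N=|FC|$.

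Our input is the result of the mining phase, in the form of a *closure table*. For each $X\in FC$ it gives $\mathit{sup}(X)$ and, for each item $x$, either a pointer to $\overline{Xx}$ or the information that $Xx$ is infrequent. The closure of any frequent set is then found with at most $n$ lookups.

The notation $O^*$ hides factors polynomial in $n$, whose degree may depend on a constant $\varepsilon$ in the statement. Arithmetic operations, including powers and logarithms, have unit cost.

### 2.1 Representative Rules and the Basis $\mathcal B^*$

Fix a confidence threshold $\gamma\in(0,1]$. Consider the pairs $X\subset Z$ of frequent sets with $\mathit{sup}(Z)\ge\gamma\,\mathit{sup}(X)$. The rule $X\to Z\setminus X$ is *representative* if no other such pair has $X'\subseteq X$ and $Z'\supseteq Z$. These rules form the set $RR$, and the sets $Z$ occurring in them form $RI$. The same definition, restricted to pairs of closed sets, gives $\mathcal B^*$.

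We use four parameters, with $\max\emptyset=0$ and $\min\emptyset=\infty$:

$$
\begin{aligned}
\mathit{mxs}(X)&=\max\{\mathit{sup}(Y)\mid Y\in FC,\ Y\supset X\},\\
\mathit{mns}(X)&=\min\{\mathit{sup}(Y)\mid Y\in FG,\ Y\subset X\},\\
\mathit{bmns}(X)&=\min\{\mathit{sup}(Y)\mid Y\in FC,\ Y\subset X\},\\
\mathit{mxgs}(X)&=\max\{\mathit{sup}(Y)\mid Y\in FG,\ Y\subset X,\ \gamma\,\mathit{sup}(Y)\le \mathit{sup}(X)\}.
\end{aligned}
$$

**Proposition 1** [Balcázar et al., 2010]. *We have $RI=\{Z\in FC\mid\gamma\,\mathit{mxgs}(Z)>\mathit{mxs}(Z)\}$. The representative rules are the rules $X\to Z\setminus X$ with $X\in FG$, $Z\in FC$, $X\subset Z$ and*

$$\mathit{mxs}(Z)<\gamma\,\mathit{sup}(X)\le \mathit{sup}(Z)<\gamma\,\mathit{mns}(X).\tag{1}$$

Likewise, frequent closed sets $X\subset Z$ give a rule of $\mathcal B^*$ exactly when (1) holds with $\mathit{bmns}$ in place of $\mathit{mns}$. Indeed, the outer inequalities then say that $Z$ cannot be enlarged and $X$ cannot be reduced. (The last proposition of that paper prints $\mathit{mns}$ here. One needs $\mathit{bmns}$, since $\mathit{mns}(X)=\mathit{sup}(X)$ unless $X$ is a minimal generator.)

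One pass over the table gives $\mathit{mxs}$ and $\mathit{bmns}$ for all closed sets, and $\mathit{mns}(X)=\min_{x\in X}\mathit{sup}(X\setminus\{x\})$. Since $FG$ is closed under subsets, it can be listed in time $O^*(|FG|)$. The incomplete test uses only $\mathit{sup}$, $\mathit{mxs}$ and $\mathit{mns}$. The expensive parameter is $\mathit{mxgs}$.

### 2.2 The Search Tree

Call a frequent set $\{x_1<\dots<x_k\}$ an *ordered generator* if $x_j\notin\overline{x_1\cdots x_{j-1}}$ for every $j$. These are the sets visited by a depth-first miner that never branches on an item already implied, a device known as perfect extension pruning (see [Borgelt, 2012]). Their number $T$ depends on the order of the items, and always satisfies

$$N\le|FG|\le T\le|F|\le2^n.$$

We arrange them in a binary *search tree* with root $(\emptyset,0)$. At a node $(P,i)$, let $x$ be the first item after $i$ such that $x\notin\overline P$ and $Px$ is frequent. If there is none, the node is a leaf with generator $P$. Otherwise the node *tests* $x$, and has a 0-edge to $(P,x)$ and a 1-edge to $(Px,x)$. The tree has depth at most $n$ and one leaf for each ordered generator. It can be built in time $O^*(T)$.

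**Example 1.** Take disjoint sets $A$ and $B$ of $r$ items each, with $B$ first in the order. The transactions are the subsets of $A$ and the sets $AY$ with $\emptyset\ne Y\subseteq B$, and $\tau$ makes them all frequent. Then $N=|FG|=T=2^{r+1}-1$. Each closed set $AY$ contains more than $2^r$ minimal generators. Inspecting the generators below every closed set therefore takes $\Omega(T^2)$ steps, although $n=O(\log T)$.

## 3 Grouping the Closed Sets

A *group* is a pair $(\mathcal X,\mathcal Z)$ of subfamilies of $FC$ such that $X\subseteq Z$ for all $X\in\mathcal X$ and $Z\in\mathcal Z$. A *grouping* is a list of groups, and its *size* is the sum of all the numbers $|\mathcal X|+|\mathcal Z|$. The *load* $\ell(X)$ counts the groups with $X\in\mathcal X$. The *multiplicity* $\mu(X,Z)$ counts those with both $X\in\mathcal X$ and $Z\in\mathcal Z$. A grouping is *complete* if $\mu(X,Z)\ge1$ for all $X\subseteq Z$ in $FC$.

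### 3.1 From Groups to Rules

**Proposition 2.** *Given a complete grouping of size $S$ and any $\gamma$, one can compute*

- *$RI$ in time $O^*(S)$;*
- *$\mathcal B^*$ in time $O^*\big(S+\sum\mu(X,Z)\big)$;*
- *$RR$ in time $O^*\big(S+\sum_{Y\in FG}\ell(\overline Y)+\sum\mu(\overline X,Z)\big)$.*

*The sums of multiplicities range over the rules $X\to Z\setminus X$ being output.*

*Proof.* The supports of the minimal generators $Y\subset Z$ are the supports of the closed sets $X\subset Z$, together with $\mathit{sup}(Z)$ if $Z\notin FG$. In each group, sort $\mathcal X$ by support. For each $Z\in\mathcal Z$, find by binary search the largest of these supports in $(\mathit{sup}(Z),\mathit{sup}(Z)/\gamma]$. The maximum over all groups is $\mathit{mxgs}(Z)$. If nothing is found, then $\mathit{mxgs}(Z)$ is $0$ for $Z\in FG$ and $\mathit{sup}(Z)$ otherwise. Proposition 1 now gives $RI$.

For $RR$, replace each member of $\mathcal X$ by all its minimal generators. Store $\mathcal Z$, sorted by support, in a balanced binary tree whose nodes record the least value of $\mathit{mxs}$ below them. For a given $X$, the last two inequalities in (1) select an interval of $\mathcal Z$. The members of this interval that satisfy the first inequality are found in $O(n)$ steps, plus $O(n)$ for each. We discard the possible answer $Z=X$ and remove repetitions with a trie.

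For $\mathcal B^*$, do the same with $\mathcal X$ unchanged and with $\mathit{bmns}$. ∎

If the grouping is incomplete, these procedures may omit answers, but they never report a false one.

### 3.2 Blocks of Closed Sets

We first use the decomposition of [Talamo and Vocca, 1999; Munro et al., 2020], turned upside down. The closure table lets us build it in subquadratic time.

**Theorem 1.** *A complete grouping of size $O(N^{3/2})$, with all loads at most $\sqrt N+1$ and all multiplicities at most $1$, can be computed deterministically in time $O^*(N^{3/2})$.*

*Proof.* Process the sets $P\in FC$ by non-increasing cardinality. Find the supersets of $P$ in $FC$, including $P$, that have not yet been removed. If there are at least $\sqrt N$, or if $P=\overline\emptyset$, remove them and call them a *block* with *header* $P$. This partitions $FC$ into at most $\sqrt N+1$ blocks.

At all times, closed subsets of remaining sets also remain. Hence the remaining supersets of $P$ can be found by following the table through remaining sets, in $O(n)$ steps each. A search either finds fewer than $\sqrt N$ sets or removes all that it finds, so the total cost is $O^*(N^{3/2})$.

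For each $M\in FC$, lying in the block with header $P$, form the group

$$\mathcal X_M=\{X\in FC\mid\overline{XP}=M\},\qquad \mathcal Z_M=\{Z\supseteq M\mid Z\text{ is in the block of }M\}.$$

Let $X\subseteq Z$, with $Z$ in the block of $P$. Then $M=\overline{XP}$ lies between $P$ and $Z$, so it is in that block. Its group is the only one containing the pair.

Each $X$ belongs to at most one $\mathcal X_M$ per block. Moreover, $|\mathcal Z_M|<\sqrt N$ unless $M$ is a header, and the headers contribute $N$ in total. This bounds the loads and the size. The groups are built with one closure computation per closed set and header, and one search inside a block per $M$. ∎

### 3.3 Ordered Generators Instead of Blocks

We now form the groups at the leaves of the search tree.

**Lemma 1.** *Let $X\subseteq Z\in FC$. Suppose that, on the path to a leaf with generator $P$, no item of a 0-edge is in $X$ and every item of a 1-edge is in $Z$. Then $X\subseteq\overline P\subseteq Z$.*

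*Proof.* Since $P\subseteq Z$, we have $\overline P\subseteq Z$. An item $x\in X$ that is tested on the path belongs to $P$. Otherwise it was skipped at a node with generator $P'\subseteq P$. As $P'x\subseteq Z$ is frequent, it was skipped because $x\in\overline{P'}$. ∎

We must therefore send each $X$ and each $Z$ to a few leaves, separately, so that they meet whenever $X\subseteq Z$. The exponent will come from the following real-exponent case of a classical inequality.

**Lemma 2.** *For $p,s\in(0,1)$, the number $\theta=\big(1-(1-p)^{1-s}\big)^s$ satisfies*

$$(1-p)^{1-s}+\theta^{1/s}=1,\qquad (1-\theta)^{1/(1-s)}+p^s\le1.$$

*Proof.* The equality is the definition of $\theta$. The power series of $\varphi(y)=1-(1-y)^{1-s}$ has nonnegative coefficients $c_j$ with sum $1$. By Jensen's inequality,

$$\varphi(p^s)=\sum_jc_j(p^j)^s\le\varphi(p)^s=\theta.$$

Thus $1-\theta\le(1-p^s)^{1-s}$. ∎

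**Pieces.** Assume $T>1$, fix an integer $K\ge1$, and put

$$R=T^{1/K},\qquad\Delta=\log(nR)+33.$$

Let $T_v$ be the number of leaves below a node $v$. From an inner node $v$, follow each downward path until the first node $e$ that is a leaf or has $T_e\le T_v/R$. The nodes visited form the *piece* of $v$, and the nodes $e$ are its *exits*.

At each depth the piece has fewer than $R$ nodes that are not exits. Hence it has $t\le2nR$ exits. Moving from the root to an exit of its piece, and repeating, one reaches a leaf within $K$ steps.

**Weights.** Fix a piece and a number $s\in[1/4,3/4]$. At a node of the piece that is not an exit, let $x$ be the tested item. Let $p$ be the fraction of the exits below the node that lie beyond its 1-edge, and let $\theta$ be as in Lemma 2. Given itemsets $X$ and $Z$, attach the following factors to the two edges.

| | $f_X$ | $g_Z$ | $\pi_0$ | $\pi_1$ |
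|---|---|---|---|---|
| 0-edge | $0$ if $x\in X$, else $1$ | $1-\theta$ if $x\in Z$, else $1$ | $1-p$ | $1$ |
| 1-edge | $1$ if $x\in X$, else $\theta$ | $1$ if $x\in Z$, else $0$ | $1$ | $p$ |

Let $f_X(e)$, $g_Z(e)$, $\pi_0(e)$ and $\pi_1(e)$ be the products of these factors along the path from $v$ to the exit $e$. By telescoping, $\pi_0(e)\pi_1(e)=1/t$. Put

$$\alpha_X(e)=f_X(e)^{1/s}\,\pi_0(e)^{1-s},\qquad\beta_Z(e)=g_Z(e)^{1/(1-s)}\,\pi_1(e)^s.$$

**Lemma 3.** *We have $\sum_e\alpha_X(e)\le1$ and $\sum_e\beta_Z(e)\le1$. If $X\subseteq Z$, then $\sum_ef_X(e)g_Z(e)=1$.*

*Proof.* Each summand is a product along a path, so it suffices to check the sum of the two factors at each node. For $\alpha_X$ they are $(0,1)$ or $((1-p)^{1-s},\theta^{1/s})$. For $\beta_Z$ they are $(1,0)$ or $((1-\theta)^{1/(1-s)},p^s)$. Lemma 2 covers these cases. For $f_Xg_Z$ they are $(0,1)$, $(1-\theta,\theta)$ or $(1,0)$, according as $x$ lies in $X$, in $Z\setminus X$, or outside $Z$. ∎

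**Tickets.** Consider an exit $e$ and integers $i,j\ge0$ with $i+j\le\log(4t)$. Put

$$\alpha=2^{-i/s}\pi_0(e)^{1-s},\qquad\beta=2^{-j/(1-s)}\pi_1(e)^s,$$

and define two *costs* $a$ and $b$ by

$$2^a=64\cdot2^{-i-j}/\alpha,\qquad2^b=64\cdot2^{-i-j}/\beta.$$

We call $(e,i,j)$ a *ticket* if $a,b\ge0$. Since $\alpha^s\beta^{1-s}=2^{-i-j}t^{-s(1-s)}$ and $s(1-s)\ge3/16$,

$$sa+(1-s)b=6+s(1-s)\log t\le s(1-s)\Delta.\tag{2}$$

A set $X$ on the left side of a group *matches* the ticket if $2^{-i-1}<f_X(e)\le2^{-i}$. A set $Z$ on the right side matches it if $2^{-j-1}<g_Z(e)\le2^{-j}$.

**Lemma 4.** *The following properties hold.*

1. *The sum of $2^{-i-j-a}$ over the tickets matched by $X$ is at most $\Delta$. So is the sum of $2^{-i-j-b}$ over those matched by $Z$.*
2. *If $X\subseteq Z$, the sum of $2^{-i-j}$ over the tickets matched by both lies in $[1/4,4]$.*

*Proof.* Both $1/s$ and $1/(1-s)$ are at most $4$. Thus the matching inequalities imply $\alpha\le16\alpha_X(e)$ and $\beta\le16\beta_Z(e)$, respectively.

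For the first claim, $2^{-i-j-a}=\alpha/64\le\alpha_X(e)$. Given $e$, the set $X$ determines $i$, and $j$ takes at most $1+\log(4t)\le\Delta$ values. Apply Lemma 3. The argument for $Z$ is the same.

For the second claim, write $\omega(e)=f_X(e)g_Z(e)$, so that $\sum_e\omega(e)=1$. An exit has at most one ticket matched by both sets, and for it $2^{-i-j}\le4\omega(e)$. This gives the upper bound.

For the lower bound, discard the exits at which $\omega(e)$ is smaller than one of $1/(4t)$, $\alpha_X(e)/4$ and $\beta_Z(e)/4$. By Lemma 3, each condition discards total weight at most $1/4$. At a surviving exit, take the $i$ and $j$ given by the matching inequalities. Then $2^{-i-j}\ge\omega(e)\ge1/(4t)$ and

$$2^a\ge\frac{64\,\omega(e)}{16\,\alpha_X(e)}\ge1.$$

Similarly $2^b\ge1$. So $(e,i,j)$ is a ticket, and these tickets contribute at least $1/4$. ∎

Inequality (2) bounds a weighted average of the two costs by $\Delta/4$. To bound each cost over a whole path, we give more weight to the side that has so far paid more. Put $H=\Delta\sqrt K$, and let $s(D)$ be the point of $[1/4,3/4]$ nearest to $1/2+D/(4H)$.

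**Lemma 5.** *Start from $A=B=0$. At most $K$ times, add to $(A,B)$ a pair of nonnegative numbers $(a,b)$ with $sa+(1-s)b\le s(1-s)\Delta$, where $s=s(A-B)$. Then $A$ and $B$ never exceed $\Delta(K/4+2\sqrt K)$.*

*Proof.* Each step has $a\le(1-s)\Delta$ and $b\le s\Delta$. Define

$$\psi(D)=\int_0^D\big(s(y)-\tfrac12\big)\,dy,\qquad\Phi=\frac{A+B}2+\psi(A-B).$$

The function $\psi$ is nonnegative, and its derivative is $1/(4H)$-Lipschitz. One step therefore increases $\Phi$ by at most

$$sa+(1-s)b+\frac{(a-b)^2}{8H}\le\frac\Delta4+\frac H{8K}.$$

After $k$ steps we have $(A+B)/2\le k\Delta/4+H/8$.

Let $k$ be the last time at which $A-B<H$; time $0$ has this property. At time $k$ we have $A\le k\Delta/4+5H/8$. The next step, if any, adds at most $\Delta\le H$ to $A$. All later steps have $s=3/4$ and add at most $\Delta/4$. Thus $A\le K\Delta/4+2H$. The bound for $B$ is symmetric. ∎

Algorithm 1 puts these ingredients together. It uses $C=12n+4K$, and is started with Split$(\text{root},FC,FC,0,0)$.

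> **Algorithm 1.** Split$(v,\mathcal X,\mathcal Z,A,B)$
>
> 1. If $\mathcal X$ or $\mathcal Z$ is empty, return.
> 2. If $v$ is a leaf with generator $P$, output $(\{X\in\mathcal X\mid X\subseteq\overline P\},\mathcal Z)$ and return.
> 3. Compute the tickets of the piece of $v$ for $s=s(A-B)$.
> 4. Select each ticket $(e,i,j)$ independently, with probability $\min(1,C\,2^{-i-j})$.
> 5. For each selected ticket, with costs $a$ and $b$, let $\mathcal X'$ and $\mathcal Z'$ be the members of $\mathcal X$ and $\mathcal Z$ that match it, and call Split$(e,\mathcal X',\mathcal Z',A+a,B+b)$.

**Theorem 2.** *Let $\varepsilon>0$ and $K=\lceil9/\varepsilon^2\rceil$. Algorithm 1 runs in expected time $O^*(T+NT^{1/4+\varepsilon})$ and outputs a grouping, which is complete with probability at least $1-2^{-n}$. In expectation, each closed set occurs in $O^*(T^{1/4+\varepsilon})$ groups and each pair has multiplicity $O^*(1)$.*

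*Proof.* A set $Z$ that reaches a leaf has only nonzero factors $g_Z$ on the path. So it contains $P$, and hence $\overline P$. Every output is therefore a group.

Fix $X\subseteq Z$ in $FC$, and consider a call at an inner node with $X\in\mathcal X$ and $Z\in\mathcal Z$. By Lemma 4, the probability that it selects no ticket matched by both is at most $\exp(-C/4)$. Follow the first such selected ticket at each call. Except with probability $K\exp(-C/4)\le\exp(-3n)$, the two sets reach a leaf together, and by Lemma 1 its group contains them. There are at most $3^n$ pairs, and $3^n\exp(-3n)<2^{-n}$. This proves the claim about completeness.

By the upper bound in the same lemma, the expected number of calls at recursion depth $k\le K$ that contain both sets is at most $(4C)^k$. This bounds the multiplicities.

Now fix $X$, and let $W_k$ be the sum of $2^{-A}$ over the calls at depth $k$ with $X\in\mathcal X$. We have $W_0=1$, and the first part of Lemma 4 gives $\mathbb E[W_{k+1}]\le C\Delta\,\mathbb E[W_k]$. By Lemma 5, the expected number of calls with $X\in\mathcal X$ is at most

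$$(K+1)(C\Delta)^K\,2^{\Delta(K/4+2\sqrt K)}=O^*\big(T^{1/4+2/\sqrt K}\big).$$

Here we used $2^\Delta=2^{33}nT^{1/K}$ and $\Delta=O(n)$. The same argument with $B$ counts the calls with a given $Z\in\mathcal Z$.

Finally, a call spends time $O^*(t)=O^*(T^{1/K})$ on each of its sets, and $2/\sqrt K+1/K\le\varepsilon$. The additive term $T$ pays for building the search tree. ∎

Proposition 2 and Theorems 1 and 2 yield the following.

**Corollary 1.** *Let $\kappa=\sqrt N$. After a deterministic preprocessing of cost $O^*(N\kappa)$ that does not depend on $\gamma$, one can compute, for any $\gamma$,*

$$RI\text{ in time }O^*(N\kappa),\qquad\mathcal B^*\text{ in time }O^*(N\kappa+|\mathcal B^*|),\qquad RR\text{ in time }O^*(|FG|\,\kappa+|RR|).$$

*The same bounds hold in expectation with $\kappa=T^{1/4+\varepsilon}$, after a randomized preprocessing of expected cost $O^*(T+N\kappa)$. In that case no false answer is ever reported, and with probability at least $1-2^{-n}$ the answers are complete for all $\gamma$ simultaneously.*

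In particular, each of the three tasks takes expected time $O^*(T^{5/4+\varepsilon})$, plus $O^*(1)$ per rule.

## 4 Bounding the Cost of Completeness from Below

Both lower bounds use one family of datasets. As in the designs of [Nisan and Wigderson, 1994], low-degree polynomials keep intersections small, and this will keep $T$ small.

### 4.1 A Family of Datasets

Fix a rational $\gamma\in(0,1)$ and an integer $d\ge1$, and put $k=d^2$. Let $q>2k$ be a prime, $V=\mathbb F_q^2$ and $m=|V|=q^2$. We let $m$ grow. Constant factors may depend on $k$, but constants in exponents do not. The construction has three further parameters:

- a set $\Gamma(w)\subseteq V$ for each $w\in V^k$;
- a set of *good* pairs $(u,v)\in V^k\times V^k$;
- a vector $\sigma\in\mathbb F_q^k$.

A tuple $w\in V^k$ has $2k$ coordinates in $\mathbb F_q$. We read them as the coefficients of a polynomial $P_w$ of degree less than $2k$. We also read them, $2d$ at a time, as the coefficients of a polynomial $Q_w$ of degree less than $d$ with values in $\mathbb F_q^{2d}$.

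The items are, in this order, an item $z$, the items $c_{i,y,h}$, the items $b_{i,y}$ and the items $a_{i,y}$. Here $1\le i\le k$, $y=(y',y'')\in V$ and $h\in\mathbb F_q^{2d}$, so $n=O(m^{d+1})$. For $u,v,w\in V^k$, put

$$
\begin{aligned}
X_{uv}={}&\{a_{i,u_i},\,b_{i,v_i}\mid 1\le i\le k\},\\
Z_{uw}={}&\{\text{all }a\text{-items}\}\cup\{c_{i,u_i,Q_w(i)}\mid1\le i\le k\}\\
&\cup\{b_{i,y}\mid1\le i\le k,\ y\in\Gamma(w),\ y''=P_w(y')+\sigma_i\}.
\end{aligned}
$$

The degree bounds give the following property.

> $(*)$ If $w\ne w'$, then $Z_{uw}$ and $Z_{u'w'}$ share fewer than $2k$ items $b_{i,y}$ for each $i$, and $Q_w(i)=Q_{w'}(i)$ holds for fewer than $d$ indices $i$.

In particular, the $c$-items of $Z_{uw}$ determine both $u$ and $w$.

Fix a bijection $\iota:V^k\to\{1,\dots,m^k\}$, and write $\#Y$ for the number of transactions containing $Y$. There are three kinds of transactions.

- *Upper:* for every $(u,w)$, one copy of $Z_{uw}$ and $\iota(u)$ copies of $Z_{uw}z$. Let $\Lambda>m^k$ be their total number.
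- *Full:* $L=\lceil(2\Lambda+3)/(1-\gamma)\rceil$ copies of $\mathcal U$.
- *Lower:* for every $(u,v)$, enough copies of $X_{uv}$ to make $\#X_{uv}$ equal to $\lfloor(L+\iota(u)+1)/\gamma\rfloor$ if $(u,v)$ is good, and to $\lfloor L/\gamma\rfloor$ otherwise.

The sets $X_{uv}$ are pairwise incomparable, so the last requirements do not interfere with one another. Each $X_{uv}$ receives at least

$$L/\gamma-1-L-\Lambda\ge(\Lambda+2)/\gamma\tag{3}$$

copies. We choose $\tau$ so that $Y$ is frequent exactly when $\#Y>L$, that is, when it lies in an upper or a lower transaction. All counts have $O(\log m)$ bits. The sets $X_{uv}$ and $Z_{uw}$ are transactions, so they are closed, and they are frequent.

**Lemma 6.** *We have $Z_{uw}\in RI$ if and only if $X_{uv}\subseteq Z_{uw}$ for some $v$ such that $(u,v)$ is good.*

*Proof.* We have $\#Z_{uw}=L+\iota(u)+1$. The only frequent proper superset of $Z_{uw}$ is $Z_{uw}z$, whose count is smaller by one. Every set contains a minimal generator of the same support. By Proposition 1, therefore, $Z_{uw}\in RI$ exactly when some $Y\subset Z_{uw}$ satisfies

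$$\lceil\gamma\,\#Y\rceil=L+\iota(u)+1.$$

If $Y$ lies in no lower transaction, then $\gamma\,\#Y\le\gamma(L+\Lambda)\le L$, which is too small. If $Y$ is a proper subset of a lower transaction, then it lies in two different ones. In that case (3) gives $\gamma\,\#Y\ge(L-1)+(\Lambda+2)$, which is too large.

There remains $Y=X_{u'v}$. Since $\lceil\gamma\lfloor j/\gamma\rfloor\rceil=j$ for integers $j$, the value of $\lceil\gamma\,\#Y\rceil$ is $L+\iota(u')+1$ if $(u',v)$ is good, and $L$ otherwise. The claim follows. ∎

**Lemma 7.** *We have $T\le m^{2k+O(d)}$, and the closure table can be computed from the parameters in time $m^{2k+O(d)}$.*

*Proof.* Consider an ordered generator $Sx$ with last item $x$. It suffices to count the possible sets $S$.

At most $4^km^{2k}$ sets lie in a lower transaction. If $x$ is $z$ or a $c$-item, then $S$ consists of such items and lies in an upper transaction. This leaves at most $2^{k+1}m^{2k}$ possibilities.

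In the remaining case, $S$ lies in no lower transaction and $x$ is an $a$-item or a $b$-item. Since $Sx$ is frequent and $x\notin\overline S$, two upper transactions contain $S$, one with $x$ and one without. So $x$ is a $b$-item, $S$ has no $a$-items, and the two transactions come from different tuples $w$ and $w'$. By $(*)$, each pair $(w,w')$ allows at most $2\cdot2^{2k^2}(m+1)^d$ sets $S$. This proves the bound on $T$.

The table can be generated from $\overline\emptyset$ with $O(n^2)$ evaluations of $\#$ per closed set. So it suffices to evaluate $\#Y$ in time $n^{O(1)}$ after a preprocessing of cost $m^{2k+O(d)}$.

Consider first the upper transactions. Call *marks* of $w$ the pairs $(i,Q_w(i))$ and the $b$-items of $Z_{uw}$; they do not depend on $u$. The condition $Y\setminus\{z\}\subseteq Z_{uw}$ prescribes some coordinates of $u$ and, separately, some marks of $w$. Hence the number of upper transactions containing $Y$ is a product of two factors. The first is the sum of $\iota(u)$, or of $\iota(u)+1$ if $z\notin Y$, over the tuples with the prescribed coordinates. These sums can be tabulated in $O(m^k)$ steps. The second is the number of tuples $w$ with the prescribed marks.

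To obtain the second factor, go through all ordered pairs $w\ne w'$. Record $w$ under every key consisting of some marks common to both and at most one further mark of $w$. By $(*)$, this makes $O(m^{2k}n)$ records. Given $Y$, add its marks to the empty key one at a time. As long as at least two tuples have the current marks, all tuples having the next key are recorded under it. Once at most one tuple is left, we test it directly.

Knowing the upper counts, we compute the numbers of copies of the lower transactions, and tabulate their contribution to each of their subsets. The full transactions contribute $L$. ∎

### 4.2 Groupings of Minimum Size

**Theorem 3.** *For all $\varepsilon>0$ and $c>0$, there are arbitrarily large datasets on which every complete grouping has size greater than $T^{5/4-\varepsilon}n^c$.*

*Proof.* Take $\Gamma(w)=V$ for every $w$. Each $Z_{u'w}$ then has $q$ items $b_{i,y}$ for each $i$. Thus there are $m^{3k}q^k$ inclusions of the form $X_{uv}\subseteq Z_{u'w}$.

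Consider a group $(\mathcal X,\mathcal Z)$. If the sets $Z_{u'w}$ in $\mathcal Z$ all have the same $w$, the group accounts for at most $m^k|\mathcal X|$ of these inclusions. Otherwise, $(*)$ leaves at most $(2k)^k$ possible tuples $v$ for the sets $X_{uv}$ in $\mathcal X$, and the group accounts for at most $(2k)^km^k|\mathcal Z|$.

A complete grouping therefore has size at least $m^{2k}q^k/(2k)^k=\Omega(m^{5k/2})$. On the other hand, assuming as we may that $\varepsilon\le1/4$, Lemma 7 gives

$$T^{5/4-\varepsilon}n^c\le m^{5k/2-2\varepsilon k+O(d)}.$$

Since $k=d^2$, it suffices to take first $d$ and then $m$ large. ∎

### 4.3 Arbitrary Algorithms

An algorithm need not use groups, and it may exploit the value of $\gamma$. The next reduction allows for both possibilities.

**Theorem 4.** *Fix a rational $\gamma\in(0,1)$. Suppose that, for some $\varepsilon>0$, the set $RI$ can be computed from the closure table in time $O^*(T^{5/4-\varepsilon})$. Then, for some $k$ and $\delta>0$, one can decide whether a graph on $m$ vertices has a clique of size $3k$ in time $O(m^{3k-\delta})$, using only this algorithm and the table construction of Lemma 7.*

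*Proof.* Assume $\varepsilon\le1/4$. Add isolated vertices until $m$ is the square of a prime $q>2k$. For large $m$ this multiplies $m$ by at most a constant. Identify the vertices with $V$.

Call a pair of tuples good if its $2k$ entries are distinct and pairwise adjacent. Let $\Gamma(w)$ be the set of vertices adjacent to all entries of $w$. Then $u$, $v$ and $w$ form a clique of size $3k$ exactly when $(u,v)$ and $(u,w)$ are good and every $v_i$ lies in $\Gamma(w)$. The last condition holds exactly when $X_{uv}\subseteq Z_{uw}$ for some $\sigma$, namely for $\sigma_i=v_i''-P_w(v_i')$.

By Lemma 6, the graph has such a clique if and only if, for some $\sigma$, the set $RI$ contains some $Z_{uw}$ with $(u,w)$ good. There are $m^{k/2}$ vectors $\sigma$. By Lemma 7, trying all of them takes time

$$m^{k/2}\cdot m^{2k(5/4-\varepsilon)+O(d)}=m^{3k-2\varepsilon k+O(d)}.$$

For large $d$ the exponent is below $3k$. If the assumed algorithm is randomized with bounded error, we repeat each call $O(\log m)$ times and take the majority answer. ∎

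Clique algorithms of this speed exist through fast matrix multiplication [Nešetřil and Poljak, 1985], but all those known to us are algebraic. The *combinatorial clique hypothesis* asserts that such techniques cannot be avoided. Under it, no combinatorial algorithm for $RI$ improves on the exponent $5/4$. As usual, "combinatorial" is an informal restriction, and Theorem 4 does not exclude an algebraic improvement.

## 5 Comparison

Table 1 compares the worst-case cost of finding $RI$, and the amount of information kept for reuse when the confidence threshold changes. Factors polynomial in $n$ are omitted.

**Table 1.** Cost of finding the closed sets that give representative rules

| Method | Complete | Time | Stored information |
|---|---|---|---|
| [Kryszkiewicz, 2001] | no | $N$ | $N$ |
| [Balcázar et al., 2010] | yes | $N\cdot\lvert FG\rvert$ | $N\cdot\lvert FG\rvert$ |
| Theorem 1 | yes | $N^{3/2}$ | $N^{3/2}$ |
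| Theorem 2 (expected cost) | with probability $\ge1-2^{-n}$ | $T+NT^{1/4+\varepsilon}$ | $NT^{1/4+\varepsilon}$ |

These bounds matter when closed sets greatly outnumber items. The omitted polynomial has small degree in Theorem 1, but degree $O(1/\varepsilon^2)$ in Theorem 2. We have not run experiments. Since $N\le|FG|\le T$, Theorems 3 and 4 remain true with $N$ or $|FG|$ in place of $T$.

## 6 Conclusions

Complete bases of association rules do not require a quadratic search. Measured by the size $T$ of the miner's search tree, the worst-case overhead for completeness is a factor of about $T^{1/4}$. Algorithm 1 attains it, no complete grouping does better, and a better combinatorial algorithm for $RI$ would refute the combinatorial clique hypothesis.

Three questions remain. In terms of $N$ alone, the exponent is only located between $5/4$ and $3/2$. We do not know how to remove the randomness from Algorithm 1. Finally, Theorem 4 concerns $RI$, and its datasets may have very many rules. It thus leaves open whether $RR$ can be listed with a smaller additive term when the algorithm is also allowed time proportional to its output.
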